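\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\SetArgSty{textnormal}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\var}[1]{\mathtt{#1}}
\newcommand{\notify}{\textnormal{\textsc{Notify}}}
\newcommand{\mult}{\operatorname{mult}}

\title{Collision Notification in Population Protocols Requires
Almost Linear Time with a Polynomial Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a population of $n$ agents that interact in uniformly random pairs, each agent is given a rank between $1$ and $n$. Araya and Sudo showed that a polynomial number of states suffices to decide in $O(\sqrt{n\log n})$ expected parallel time whether some rank occurs twice. We ask whether the colliding agents themselves can be informed as quickly. In the \emph{collision notification} problem, each agent must tell, with probability at least $2/3$, whether its own rank is duplicated.

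We prove that every protocol with $2^s$ states needs $\Omega(n/s)$ parallel time for this problem. We match the bound for $C\log n\le s\le\sqrt n$, where $C$ is a constant, by a randomized protocol that knows $n$. With polynomially many states, the optimal parallel time is therefore $\Theta(n/\log n)$, only a logarithmic factor less than waiting for the colliding agents to meet. We also show that a protocol with polynomially many states that makes the ranks distinct in $o(n/\log n)$ parallel time, with probability $1-o(1)$, must on some input rename almost all agents, although a quarter of them had unique ranks. Finally, a uniform protocol with polynomially many states and no false reports needs $\Omega(\sqrt n/\log n)$ parallel time merely to have each duplicated rank reported by some agent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{population protocol}~\cite{AAD+06} is executed by $n$ anonymous state machines, called \emph{agents}. In every time step a uniformly random pair of agents \emph{interacts}: the two see each other's state and input, and both may change state. \emph{Parallel time} counts the steps in units of $n$. All time bounds in this section refer to parallel time.

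Rank collisions arise in self-stabilizing leader election. The known protocols for a population of known size assign the ranks $1,\dots,n$ to the agents and must notice when a fault has given two agents the same rank. Two particular agents meet only once in $\Theta(n)$ time. Burman et al.~\cite{BCC+21} found collisions faster than this, with at least exponentially many states, and asked whether polynomially many states would do. Araya and Sudo~\cite{AS} answered the question for initialized protocols with read-only input ranks. Their protocol decides whether a collision exists in $O(\sqrt{n\log n})$ expected time with $\tilde O(n)$ states.

Self-stabilizing detectors were then developed by Austin et al.~\cite{ABF+25} and Sudo~\cite{Sud26}. The best published trade-off that we know of is due to Austin, Hintze, Sudo, and Tixeuil~\cite{AHST26} and to Kanaya, Sasada, Ooshita, and Inoue~\cite{KSOI26}. With $2^{O(s+\log n)}$ states, they rank the agents in $O((n/s)\log s)$ expected time. In both protocols, a single alarm resets the whole population and all ranks are assigned afresh.

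One would prefer to disturb only the agents that collide. The detector of Araya and Sudo seems a promising tool for this. It goes through the ranks segment by segment and discovers each collision separately. However, the discovery is made by whichever agents happen to carry copies of the rank. This suggests the following problem, which we call \emph{collision notification}.
\begin{quote}
Every agent has an input rank in $\{1,\dots,n\}$ and must find out whether another agent has the same rank as itself.
\end{quote}
Each agent still outputs a single bit. Can the problem be solved in $\tilde O(\sqrt n)$ time, or in $n^{1-\Omega(1)}$ time, with polynomially many states?

Earlier lower bounds do not settle this. The linear and almost linear bounds for leader election and majority concern protocols with at most logarithmically many states~\cite{DS18,AAE+17,AAG18}, or silent self-stabilizing protocols~\cite{BCC+21}. The closest result that we know of is due to Rabie~\cite{Rab16}. He showed that in community protocols, $\Omega(\sqrt n)$ expected time is needed before every agent has found the identifier next to its own. In that model identifiers are indivisible objects kept in registers, so their copies can be counted. A general protocol may hash the ranks or combine them in codes. A cut argument does not help either: $\Theta(n)$ interactions cross a balanced cut in each unit of time, and only $n$ output bits are wanted.

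\subsection*{Our Contribution}

We determine the complexity of collision notification when each agent is required to be correct with probability $2/3$. As in~\cite{AS}, the input rank is not counted in the number of states.
\begin{itemize}
\item Every protocol with $2^s$ states, $s\ge1$, needs $\Omega(n/s)$ time. If at most $k\le n/2$ ranks are duplicated, it still needs $\Omega(k/s)$ time (Theorem~\ref{thm:lower}). This holds even if the protocol is given $n$, a leader, a global clock, unique names, and shared random bits.
\item For $\log n\le s\le\sqrt n$, a randomized protocol that knows $n$ solves the problem in $O(n/s)$ time with $2^{O(s)}$ states and no false positives (Theorem~\ref{thm:upper}).
\end{itemize}
Hence the optimal time with polynomially many states is $\Theta(n/\log n)$. Notifying the agents within the $O(\sqrt{n\log n})$ time of~\cite{AS} requires $2^{\Omega(\sqrt{n/\log n})}$ states.

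Two further lower bounds concern other ways of using a detector. We state them here for polynomially many states.
\begin{itemize}
\item Suppose that a protocol outputs distinct ranks after $o(n/\log n)$ time with probability $1-o(1)$. Then on some input with at least $n/4$ unique ranks, only $o(n)$ agents keep their rank in expectation (Theorem~\ref{thm:ranking}). Ranking from scratch takes only $O(\sqrt n\log n)$ time~\cite{Sud26}, so repairing a ranking can be much slower than replacing it.
\item Suppose that each duplicated rank only has to be reported by \emph{some} agent. A uniform protocol that never makes a false report needs $\Omega(\sqrt n/\log n)$ time to report all of them (Theorem~\ref{thm:report}). Thus the exponent $1/2$ of~\cite{AS} cannot be lowered by such a protocol if it, too, discovers every collision.
\end{itemize}

The main tool is Lemma~\ref{lem:simulation}. It shows that, for the purpose of giving each agent one bit, running a protocol for time $t$ is hardly better than publishing $O(t)$ randomly sampled agent states. The difficulty is feedback: what an agent sees later may depend on whom it met earlier. We measure this dependence by mutual information, as Russo and Zou~\cite{RZ16} and Xu and Raginsky~\cite{XR17} do in adaptive data analysis. We then use a strictly concave potential, whose curvature pays for both the feedback and the sampling error.

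Two questions remain open. We prove no lower bound for the problem of deciding whether a collision exists. Also, Theorem~\ref{thm:lower} bounds the time until all agents are notified, but Theorem~\ref{thm:upper} matches it only for constant error per agent.

\subsection*{Organization of This Paper}

Section~\ref{sec:prelim} defines the model and the problem, and Section~\ref{sec:tools} collects standard tools. Section~\ref{sec:lower} proves the lower bounds for notification and ranking. Section~\ref{sec:upper} presents the matching protocol, and Section~\ref{sec:report} treats reporting. From now on, time is measured in steps, that is, in $n$ times the parallel time.

\section{Preliminaries}
\label{sec:prelim}

We write $[x,y]$ for the set of integers from $x$ to $y$, and $\log$ for the binary logarithm. Entropy $H$, mutual information $I$, and relative entropy $D$ use the natural logarithm.

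\subsection{Model}

We use the model of~\cite{AS}. The set of agents is $V$, and $n=|V|\ge5$. Agent $v$ has a fixed input $x_v\in[1,n]$, its \emph{rank}, and a state from a set $Q$. The pair of its state and its rank is its \emph{view}. All agents start in the same state, and the output of an agent is a function of its view.

The scheduler draws independent, uniformly random ordered pairs $\Gamma_0,\Gamma_1,\dots$ of distinct agents. The first agent of a pair has the role of \emph{initiator} and the second that of \emph{responder}. In step $t$, the transition function maps the views of the two agents of $\Gamma_t$ to their new states, which takes the configuration $C_t$ to $C_{t+1}$. We denote the state of $v$ in $C_t$ by $q_{v,t}$. A \emph{randomized} protocol may also toss coins in a transition. A protocol is \emph{uniform} if it does not depend on $n$.

\subsection{Collision Notification Problem}

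A rank is \emph{duplicated} if at least two agents have it, and \emph{unique} if exactly one does.

\begin{definition}[Collision notification]
\label{def:notify}
The correct output of agent $v$ is $1$ if $x_v$ is duplicated and $0$ otherwise. A protocol \emph{solves collision notification in $m$ steps} if, for every input and every agent $v$, the output of $v$ in $C_m$ is correct with probability at least $2/3$.
\end{definition}

\begin{remark}[Stabilization and unbounded state sets]
\label{rem:stab}
A lower bound for Definition~\ref{def:notify} also applies to the complexity measures of~\cite{AS}. Suppose that a protocol stabilizes to the correct outputs within $M$ expected steps, and that with probability $1-o(1)$ it uses only states from a finite set $Q_n$. Merge all other states into one absorbing state. By Markov's inequality, for large $n$ the resulting protocol solves collision notification in $\lceil4M\rceil$ steps with $|Q_n|+1$ states.
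\end{remark}

\section{Tools}
\label{sec:tools}

\subsection{Two Information Inequalities}

\begin{lemma}
\label{lem:info}
\begin{enumerate}
\item[(a)] Let $\mu,\nu$ be distributions on a finite set, let $\lambda>0$, and let $G$ be a real function with $G\le\lambda$. Then
$\E_\nu G\le\E_\mu G+\E_\mu[G^2]/\lambda+\lambda D(\nu\|\mu)$.
\item[(b)] If $\zeta$ is a uniformly random sign and $p\in\mathbb R$, $0\le p\le1$, is a function of a random variable $Y$, then
$\E[\zeta p]\le\sqrt{I(\zeta;Y)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Donsker--Varadhan inequality gives $\E_\nu G\le\lambda\ln\E_\mu e^{G/\lambda}+\lambda D(\nu\|\mu)$. Apply $e^y\le1+y+y^2$, valid for $y\le1$, and then $\ln(1+y)\le y$.

(b) The function $\zeta(p-1/2)$ takes values in an interval of length $1$. Its mean is $\E[\zeta p]$ under the joint law of $(\zeta,Y)$ and $0$ under the product of the marginals. So $\E[\zeta p]$ is at most the total variation distance between these laws, and Pinsker's inequality applies.
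\end{proof}

\subsection{Epidemic}

\begin{lemma}[\cite{AAE08}]
\label{lem:epidemic}
Suppose that every agent holds a number and that a responder adopts the number of its initiator whenever that number is larger. Then all agents hold the maximum within $O(n\log n)$ steps with probability $1-O(1/n)$.
\end{lemma}

\section{Lower Bounds for Notification and Ranking}
\label{sec:lower}

In this section we allow more than the model does. The transition function may depend on the step $t$ and on the names of the two agents in $V$. The initial state of $v$ may depend on $v$ and $x_v$. This covers a leader, a global clock, and unique names. A randomized protocol, even with shared coins, is a probability distribution over such deterministic protocols.

Fix a finite state set $Q$ and a number of steps $m\ge1$. For each agent $v$, let $o_v\in\{0,1\}$ be a fixed function of the view of $v$ in $C_m$. For an integer $g\ge2$, define
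\[
\Lambda_g=\frac{4m}{n-1}\,\ln(g|Q|).
\]

\subsection{Replacing the Population by a Short Public Message}

\begin{lemma}
\label{lem:simulation}
Consider a deterministic protocol. Let $\bx=(x_v)_{v\in V}$ be a random input, independent of the scheduler, in which each $x_v$ takes at most $g$ values. There are a random variable $W$ with $I(\bx;W)\le\Lambda_g$ and real numbers $0\le p_v\le1$, where $p_v$ is a function of $(x_v,W)$, with the following property. For every nonempty $U\subseteq V$ and all signs $\zeta_v\in\{-1,1\}$ that are functions of $\bx$,
\[
\E\sum_{v\in U}\zeta_v o_v\le\E\sum_{v\in U}\zeta_v p_v+8\sqrt{|U|\Lambda_g}.
\]
\end{lemma}

\begin{proof}
\emph{The message.}
Let $R=(R_0,\dots,R_{m-1})$ have independent entries and be independent of $\bx$ and of $\Gamma=(\Gamma_0,\dots,\Gamma_{m-1})$. With probability $4/(n-1)$, the entry $R_t$ is a uniformly random pair $(w,\rho)$ of an agent and a role. Otherwise $R_t=\bot$. Each particular pair $(w,\rho)$ thus has probability $2/(n(n-1))$. Put
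\[
W_t=\begin{cases}(w,\rho,q_{w,t},x_w)&\text{if }R_t=(w,\rho),\\ \bot&\text{if }R_t=\bot,\end{cases}
\qquad W=(W_0,\dots,W_{m-1}).
\]
The sampling has no effect on the execution. The vector $R$ is a function of $W$ and is independent of $(\bx,\Gamma)$. Given $R$, each entry $W_t\ne\bot$ has at most $g|Q|$ possible values. Hence
\begin{equation}
\label{eq:budget}
I(\bx,\Gamma;W)=I(\bx,\Gamma;W\mid R)\le H(W\mid R)\le\Lambda_g .
\end{equation}
In particular, $I(\bx;W)\le\Lambda_g$.

\emph{The predictions.}
We define functions $h_{v,t}$ on views, backwards in time. Let $h_{v,m}$ be the function that defines $o_v$. If $R_t=\bot$ or $R_t$ names $v$ itself, let $h_{v,t}=h_{v,t+1}$. If $R_t=(w,\rho)$ with $w\ne v$, let
\[
h_{v,t}(q,x)=\tfrac12h_{v,t+1}(q,x)+\tfrac12h_{v,t+1}(q',x).
\]
Here $q'$ is the state that $v$ would enter in step $t$ from the view $(q,x)$, if its partner were $w$ with role $\rho$ and view $(q_{w,t},x_w)$. The function $h_{v,t}$ takes values between $0$ and $1$ and is determined by $W_t,\dots,W_{m-1}$. Therefore $p_v=h_{v,0}(q_{v,0},x_v)$ is a function of $(x_v,W)$.

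\emph{The potential.}
Fix $0<\theta\le1/2$, and define
\[
\psi_v(y)=\zeta_vy-\theta y^2,\qquad
\Phi_t=\sum_{v\in U}\psi_v\bigl(h_{v,t}(q_{v,t},x_v)\bigr).
\]
To compare $\Phi_t$ with $\Phi_{t+1}$, we condition on the past of the execution and the future of the message:
\[
F_t=(\bx,\Gamma_{<t},W_{>t}).
\]
This fixes $C_t$, the signs, and all functions $h_{v,t+1}$. Let $y_v=h_{v,t+1}(q_{v,t},x_v)$ and $\Psi=\sum_{v\in U}\psi_v(y_v)$. For an ordered pair $e$ of distinct agents, let $d_v(e)$ be the amount by which the value of $h_{v,t+1}$ at the view of $v$ changes if $e$ interacts in $C_t$. Thus $d_v(e)=0$ unless $v$ belongs to $e$. Define
\[
A(e)=\sum_{v\in U}\psi_v'(y_v)d_v(e),\qquad
B(e)=\sum_{v\in U}d_v(e)^2,\qquad
G(e)=A(e)-\theta B(e).
\]
Since $\psi_v$ is quadratic, $G(e)=\sum_{v\in U}\bigl(\psi_v(y_v+d_v(e))-\psi_v(y_v)\bigr)$, and so $\Phi_{t+1}=\Psi+G(\Gamma_t)$. At most two terms of this sum are nonzero, and $|\psi_v'(y)|\le2$ for $0\le y\le1$. It follows that
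\begin{equation}
\label{eq:local}
|G(e)|\le4\qquad\text{and}\qquad G(e)^2\le8B(e).
\end{equation}

Let $\mu$ be the uniform distribution on ordered pairs. The variable $F_t$ is a function of $(\bx,\Gamma,R_{>t})$, so $R_t$ is independent of $F_t$. For a given $v$, the values $R_t=(w,\rho)$ with $w\ne v$ correspond one-to-one to the ordered pairs $e$ that contain $v$. The value corresponding to $e$ gives $h_{v,t}(q_{v,t},x_v)=y_v+d_v(e)/2$. All other values of $R_t$ give $y_v$. Therefore
\begin{equation}
\label{eq:sample}
\E[\Phi_t\mid F_t]
=\Psi+\frac{2}{n(n-1)}\sum_e\Bigl(\frac{A(e)}2-\frac{\theta B(e)}4\Bigr)
=\Psi+\E_\mu G+\frac\theta2\,\E_\mu B .
\end{equation}

The actual pair $\Gamma_t$ need not be independent of $F_t$, because it affects $W_{>t}$. Let $\nu_t$ be its law given $F_t$. Lemma~\ref{lem:info}(a) with $\lambda=16/\theta$ and~\eqref{eq:local} give
\begin{equation}
\label{eq:real}
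\E[\Phi_{t+1}\mid F_t]=\Psi+\E_{\nu_t}G
\le\Psi+\E_\mu G+\frac\theta2\,\E_\mu B+\frac{16}\theta D(\nu_t\|\mu).
\end{equation}
As $\Gamma_t$ is independent of $(\bx,\Gamma_{<t})$,
\[
\E\,D(\nu_t\|\mu)=I(\Gamma_t;W_{>t}\mid\bx,\Gamma_{<t})\le I(\Gamma_t;W\mid\bx,\Gamma_{<t}).
\]
Subtract~\eqref{eq:sample} from~\eqref{eq:real}, take expectations, and sum over $t$. The chain rule and~\eqref{eq:budget} yield
\[
\E\Phi_m-\E\Phi_0\le\frac{16}\theta\,I(\Gamma;W\mid\bx)\le\frac{16\Lambda_g}\theta .
\]

Finally, $\Phi_m\ge\sum_{v\in U}\zeta_vo_v-\theta|U|$ and $\Phi_0\le\sum_{v\in U}\zeta_vp_v$. Hence
\[
\E\sum_{v\in U}\zeta_v(o_v-p_v)\le\theta|U|+16\Lambda_g/\theta .
\]
Choose $\theta=4\sqrt{\Lambda_g/|U|}$ if this is at most $1/2$. Otherwise $8\sqrt{|U|\Lambda_g}>|U|$, and the claim is trivial.
\end{proof}

\subsection{Hard Inputs}

Let $g\ge2$ and $k\ge1$ satisfy $gk\le n$. We define a distribution $\mathcal D(g,k)$ on inputs. Fix disjoint groups $V_1,\dots,V_k$ of $g$ agents each, and reserve the ranks $[(i-1)g+1,ig]$ for $V_i$. Each group independently draws a uniformly random sign $\zeta_i$.
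\begin{itemize}
\item If $\zeta_i=1$, the reserved ranks are given to the agents of $V_i$ by a uniformly random bijection.
\item If $\zeta_i=-1$, one uniformly random reserved rank is given to all agents of $V_i$.
\end{itemize}
The remaining agents get the ranks $[gk+1,n]$ in a fixed order. The rank of a single agent of $V_i$ is independent of $\zeta_i$.

Let $N^+$ be the number of agents with $o_v=1$ in groups of sign $1$, and let $N^-$ be that number for groups of sign $-1$.

\begin{lemma}
\label{lem:groups}
For every protocol, deterministic or randomized, an input drawn from $\mathcal D(g,k)$ satisfies
$\E[N^+-N^-]\le7g\sqrt{k\Lambda_g}$.
\end{lemma}

\begin{proof}
By averaging over the coins, it suffices to treat a deterministic protocol. Apply Lemma~\ref{lem:simulation} with $U=\bigcup_iV_i$ and with $\zeta_v=\zeta_i$ for $v\in V_i$. Let $\bx_i$ be the list of ranks in $V_i$, which determines $\zeta_i$, and let $I_i=I(\bx_i;W)$. The lists $\bx_i$ are independent, so $\sum_iI_i\le I(\bx;W)\le\Lambda_g$. For $v\in V_i$,
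\[
I(\zeta_i;x_v,W)=I(\zeta_i;W\mid x_v)\le I(\zeta_i,x_v;W)\le I_i .
\]
Lemma~\ref{lem:info}(b) and the Cauchy--Schwarz inequality give
\[
\E\sum_{v\in U}\zeta_vp_v\le g\sum_i\sqrt{I_i/2}\le g\sqrt{k\Lambda_g/2}.
\]
Since $g\ge2$, the error term $8\sqrt{gk\Lambda_g}$ is at most $8g\sqrt{k\Lambda_g/2}$. The lemma follows because $9/\sqrt2<7$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $1\le k\le n/2$ be an integer. Suppose that a protocol with state set $Q$, possibly randomized, solves collision notification in $m$ steps on all inputs in which at most $k$ ranks are duplicated and no rank occurs more than twice. Then
\[
m\ge\frac{k(n-1)}{7056\,\ln(2|Q|)} .
\]
In particular, collision notification with $n^{O(1)}$ states requires $\Omega(n^2/\log n)$ steps.
\end{theorem}

\begin{proof}
All inputs in the support of $\mathcal D(2,k)$ are of the stated kind. We have $m\ge1$, since the initial view of an agent of $V_i$ is independent of $\zeta_i$. Let $o_v=1$ if $v$ outputs $0$ in $C_m$. For each sign, the groups of that sign contain $k$ agents in expectation. Correctness therefore gives $\E N^+\ge2k/3$ and $\E N^-\le k/3$. By Lemma~\ref{lem:groups}, $k/3\le14\sqrt{k\Lambda_2}$, that is, $\Lambda_2\ge k/1764$.
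\end{proof}

Next we consider protocols whose output is a new rank. An agent \emph{keeps its rank} if its output in $C_m$ equals its input.

\begin{theorem}
\label{thm:ranking}
Suppose that on every input, the outputs in $C_m$ of a protocol with state set $Q$ are pairwise distinct with probability at least $1-\delta$. Let $L=1+\frac{4m}{n-1}\ln(n|Q|)$. Then there is an input with at least $n/4$ unique ranks on which the expected number of agents that keep their rank is
\[
O\bigl(n^{2/3}L^{1/3}+\delta n\bigr).
\]
This is $o(n)$ if $|Q|=n^{O(1)}$, $m=o(n^2/\log n)$, and $\delta=o(1)$.
\end{theorem}

\begin{proof}
We may assume $L<n$, as the bound is trivial otherwise. Let $g=\lceil(n/L)^{1/3}\rceil$ and $k=\lfloor n/g\rfloor$. Then $2\le g\le n$ and $\Lambda_g\le L$. Draw the input from $\mathcal D(g,k)$, and let $o_v=1$ if $v$ keeps its rank.

When the outputs are distinct, at most one agent in each group of sign $-1$ keeps its rank. So $\E N^-\le k+\delta n$. Fewer than $g$ agents lie outside the groups. By Lemma~\ref{lem:groups}, the expected number of agents that keep their rank is at most
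\[
2(k+\delta n)+7g\sqrt{kL}+g=O\bigl(n^{2/3}L^{1/3}+\delta n\bigr).
\]
In expectation, at most $n/2$ agents have a duplicated rank. By Markov's inequality, the input has at least $n/4$ unique ranks with probability at least $1/3$. Conditioning on this event multiplies the bound by at most $3$, and some input in the event is no worse than the conditional average.
\end{proof}

\begin{remark}[Self-stabilizing ranking]
Theorem~\ref{thm:ranking} applies to a self-stabilizing ranking protocol, by starting an agent with input $x$ in a fixed state whose output is $x$. Suppose that such a protocol has polynomially many states and stabilizes in $M=o(n^2/\log n)$ expected steps. Choose $m$ with $M=o(m)$ and $m=o(n^2/\log n)$. Then, from some configuration with at least $n/4$ unique ranks, only $o(n)$ agents in expectation end with the rank they started with. At that speed, a renaming of almost the whole population cannot be avoided.
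\end{remark}

\section{A Matching Protocol}
\label{sec:upper}

We now present a randomized protocol $\notify$ that knows $n$. Fix a constant $0<\epsilon\le1/3$, and let $\log n\le s\le\sqrt n$. In this section $n$ is sufficiently large, and hidden constants may depend on $\epsilon$.

As in~\cite{AS}, we divide the ranks into segments and use random nonces to tell agents of equal rank apart. A \emph{record} is the pair of an agent's rank and nonce. Our goal is to place the record of an agent at $\Omega(s)$ other agents. An agent of the same rank then meets one of them within $O(n^2/s)$ steps.

Spreading records within fixed groups of $\Theta(s)$ agents, in the manner of~\cite{ABF+25,AHST26,KSOI26}, would lose a factor $\log s$, because each doubling would take $\Theta(n^2/s)$ steps. We instead start with segments of $\Theta(s^2)$ ranks and halve the groups after each doubling. Early doublings are then fast, and the times form a geometric series. Groups are halved by sending two agents at the same node of a binary tree to its two children, a rule familiar from tree-based ranking~\cite{GGS25}. A pairwise independent hash function prevents unevenly distributed ranks from overloading a group.

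\begin{table}[t]
\centering
\caption{Parameters of $\notify$}
\label{tab:param}
\begin{tabular}{lll}
\hline
Symbol & Value & Meaning\\
\hline
$J$, $b$ & $\lfloor\log s\rfloor$, $2^J$ & Number of doublings; intended number of copies\\
$z$ & $\lceil n/b^2\rceil$ & Number of segments\\
$c$ & $\lceil21/\epsilon\rceil$ & Number of nonces\\
$\tau$ & $\lceil c_0\log n\rceil$, $c_0$ a large constant & Length of the warm-up\\
$\kappa_d$ & $c^2\,2^d(J-d+1)^2$ & Table capacity after $d$ halvings\\
\hline
\end{tabular}
\end{table}

\subsection{The Protocol}

Table~\ref{tab:param} lists the parameters. Rank $x$ lies in \emph{segment} $\lfloor(x-1)/b^2\rfloor$. We regard its offset $\bar x=(x-1)\bmod b^2$ as an element of the field with $b^2$ elements, which we identify with $\{0,1\}^{2J}$. A \emph{seed} is a pair $(\alpha,\beta)$ of field elements with $\alpha\ne0$, and it defines $\phi(x)=\alpha\bar x+\beta$. For a uniformly random seed and distinct ranks $x,x'$ in one segment, $(\phi(x),\phi(x'))$ is a uniformly random pair of distinct strings.

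At the start of its first interaction, an agent draws a $\var{nonce}\in[1,c]$, a $\var{priority}\in[1,n^3]$, and a $\var{seed}$, all uniformly and independently. It sets $\var{timer}$, $\var{stage}$, and its output $\var{flag}$ to $0$, and sets $\var{word}$ to the empty string. It also makes the following independent choice.
\begin{itemize}
\item With probability $1-1/c$ it becomes a \emph{carrier}. Its variable $\var{seg}$ is the segment of its rank, and its $\var{table}$ contains its own record.
\item Otherwise it becomes a \emph{helper}. Its $\var{seg}$ is uniform in $[0,z-1]$, and its $\var{table}$ is empty.
\end{itemize}
Algorithm~\ref{al:notify} gives the transition. An agent is \emph{ready} if $\var{timer}=\tau$ and \emph{finished} if $\var{stage}=2J$. An interaction that passes the test in Line~\ref{line:merge} is a \emph{merge}. An agent in stage $r$ has a word of length $\lfloor r/2\rfloor$.

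\begin{algorithm}[t]
\caption{$\notify$, with initiator $a_0$ and responder $a_1$}
\label{al:notify}
\ForEach{$i\in\{0,1\}$}{
\If{$x_{a_0}=x_{a_1}$, or $a_{1-i}.\var{table}$ contains $(x_{a_i},\chi)$ with $\chi\ne a_i.\var{nonce}$}{
$a_i.\var{flag}\gets1$\;}
}
\If{both are ready and unfinished, and they agree on $\var{seed},\var{seg},\var{stage},\var{word}$\label{line:merge}}{
$Z\gets a_0.\var{table}\cup a_1.\var{table}$\;
\ForEach{$i\in\{0,1\}$}{
\lIf{$a_i.\var{stage}$ is odd}{append the bit $i$ to $a_i.\var{word}$}
$a_i.\var{stage}\gets a_i.\var{stage}+1$\;
$a_i.\var{table}\gets\{(x,\chi)\in Z: a_i.\var{word}\text{ is a prefix of }\phi(x)\}$\label{line:filter}\;
\lIf{$|a_i.\var{table}|>\kappa_{|a_i.\var{word}|}$}{$a_i.\var{table}\gets\emptyset$\label{line:cap}}
}
}
\ForEach{$i\in\{0,1\}$ with $a_i.\var{timer}<\tau$}{
$a_i.\var{timer}\gets a_i.\var{timer}+1$\;
\lIf{$a_{1-i}.\var{priority}>a_i.\var{priority}$}{copy $\var{priority}$ and $\var{seed}$ from $a_{1-i}$ to $a_i$}
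}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}
\label{lem:states}
$\notify$ uses $2^{O(s)}$ states.
\end{lemma}

\begin{proof}
The variables other than $\var{table}$ take $n^{O(1)}=2^{O(s)}$ values. Fix them, and let the word have length $J-j$. Every record in the table has its rank in segment $\var{seg}$ and a hash value that begins with the word, since the seed of a ready agent no longer changes. There are at most $M=cb2^j$ such records. The table holds at most $\kappa=c^2b\,2^{-j}(j+1)^2$ of them. The number of possible tables is thus at most
\[
\sum_{i\le\kappa}\binom Mi\le2^{j\kappa}(1+2^{-j})^M\le2^{j\kappa}e^{cb}=2^{O(b)},
\]
because $j(j+1)^22^{-j}$ is bounded.
\end{proof}

With probability at least $1-1/n$ all priorities are distinct. By Lemma~\ref{lem:epidemic} and the Chernoff bound, we can choose $c_0$ so that two further events hold with probability $1-o(1)$: the seed of highest priority reaches all agents before any agent is ready, and all agents are ready after $m_0=\tau n$ steps.

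We may therefore analyze the \emph{ideal} execution, in which all agents use from the start the seed of the agent of highest priority, with ties broken in a fixed order. It produces the same flags as the real execution with probability $1-o(1)$. Its seed is uniform and independent of the scheduler and of the nonces, the choices between carrier and helper, and the values of $\var{seg}$. Moreover, its variables $\var{timer}$, $\var{stage}$, and $\var{word}$ are determined by the scheduler and the values of $\var{seg}$.

Fix distinct agents $u,v$ of the same rank $x$. Let $V^*$ be the set of agents whose $\var{seg}$ is the segment of $x$, and let $N=|V^*|$. The expected number of helpers in $V^*$ is $n/(cz)\ge b^2/(2c)$, which tends to infinity. By the Chernoff bound, the following holds with probability at least $1-2/c-o(1)$:
\begin{equation}
\label{eq:good}
u\text{ is a carrier},\qquad u.\var{nonce}\ne v.\var{nonce},\qquad N\ge b^2/(4c).
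\end{equation}
The next two lemmas concern the ideal execution. In both, we fix the nonces, the carriers, and the values of $\var{seg}$ so that~\eqref{eq:good} holds.

\begin{lemma}
\label{lem:finish}
There is $m_1=O(n^2/b)$, depending only on $n$, $b$, and $\epsilon$, such that the expected number of unfinished agents of $V^*$ in $C_{m_1}$ is at most $N/c$.
\end{lemma}

\begin{proof}
The event that some agent is not ready in $C_{m_0}$ contributes $o(N)$. Condition on its complement. Let $K=40c^2$. After step $m_0$, take consecutive windows numbered $r=0,\dots,2J-1$, where window $r$ has length
\[
\ell_r=\bigl\lceil Kn^22^{-j/2}/b\bigr\rceil,\qquad j=J-\lfloor r/2\rfloor .
\]
Let $m_1$ be the end of the last window. Then $m_1\le m_0+5Kn^2/b+2J=O(n^2/b)$.

Call an agent \emph{late} in window $r$ if it is in stage $r$ at both ends of that window. By induction, an agent that is never late is in stage at least $r+1$ after window $r$. It is therefore finished in $C_{m_1}$.

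Fix $r$ and a word of length $J-j$. Consider the agents of $V^*$ that are in stage $r$ with this word when window $r$ begins. Let $Y_t$ be the number of them still in stage $r$ after $t$ steps of the window. Whenever two of these meet, both leave the stage. Thus
\[
\E Y_{t+1}\le\E Y_t-\E[Y_t(Y_t-1)]/n^2 .
\]
The sequence $\eta_t=\E Y_t-1$ is non-increasing. By Jensen's inequality, $\eta_{t+1}\le\eta_t-\eta_t^2/n^2$ while $\eta_t>0$. As long as $\eta_{t+1}>0$, this implies $1/\eta_{t+1}\ge1/\eta_t+1/n^2$. Hence $\E Y_{\ell_r}\le1+n^2/\ell_r$.

There are $b2^{-j}$ words for window $r$, and each $j\in[1,J]$ belongs to two windows. The expected number of late agents is thus at most
\[
2\sum_{j=1}^Jb2^{-j}\Bigl(1+\frac{b2^{j/2}}K\Bigr)\le2b+\frac{5b^2}K\le o(N)+\frac N{2c}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:copies}
There is a constant $\gamma>0$ such that, with probability at least $1-17/c$, at least $\gamma b$ finished agents hold the record of $u$ in $C_{m_1}$.
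\end{lemma}

\begin{proof}
We follow one copy of the record by a \emph{walker}, a randomized version of the virtual agents in~\cite[Lemma~4]{AS}. The walker starts at $u$ and moves whenever its host takes part in a merge. If the stage before the merge is even, it picks one of the two agents by a fresh fair coin. If that stage is odd, it picks the agent whose new word is a prefix of $\phi(x)$. The word of its host is thus always a prefix of $\phi(x)$.

The walker \emph{succeeds} if its host in $C_{m_1}$ is finished and Line~\ref{line:cap} never emptied the table of the agent it picked. The host of a successful walker holds the record of $u$. We bound the two causes of failure, and then show that the possible hosts are many.

\emph{Unfinished host.}
Given the scheduler, $\phi(x)$ is uniform, and each move at an odd stage uses a new bit of it. So all moves are fair and independent. Such a fair walk, if started at a uniformly random agent of $V^*$, stays uniform on $V^*$ for every fixed schedule. By Lemma~\ref{lem:finish}, it ends at an unfinished agent with probability at most $1/c$. The evolution of the timers, stages, and words is invariant in distribution under permutations of $V^*$. Hence this probability is the same for every starting agent, including $u$.

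\emph{Emptied table.}
Condition on the scheduler, the walker's coins, and $\phi(x)$. This fixes the walker's route. Suppose that it enters stage $r$, and let $d=\lfloor r/2\rfloor$. By induction on $r$, the records that can be in its new host's table come from a fixed set of at most $2^r\le2^{2d+1}$ agents. At most $c$ distinct records have rank $x$. Any other record passes Line~\ref{line:filter} with probability at most
\[
\frac{b^22^{-d}-1}{b^2-1}\le2^{-d}.
\]
So the expected table size before Line~\ref{line:cap} is at most $c+2^{d+1}\le2c\,2^d$. By Markov's inequality, the table is emptied with probability at most $2/(c(J-d+1)^2)$. Each $d$ belongs to at most two stages, so the total is less than $7/c$. Altogether, the walker fails with probability at most $8/c$.

\emph{Number of hosts.}
Let $\pi_a$ be the probability that the walker succeeds and ends at agent $a$, given the seed and the first $m_1$ interactions. By Markov's inequality, $\sum_a\pi_a\ge1/2$ with probability at least $1-16/c$.

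Run two walkers with independent coins in the same execution. Then $\E\sum_a\pi_a^2$ is at most the probability that they end at the same finished agent. This requires one of two events. Either all $J$ pairs of coins agree, which has probability $1/b$. Or in some step the walkers are at different agents and exactly these two agents interact. Their positions before step $t$ are independent of $\Gamma_t$, so the second event has probability at most $m_1/\binom n2=O(1/b)$. Thus $\E\sum_a\pi_a^2\le K'/b$ for a constant $K'$, and $\sum_a\pi_a^2\le cK'/b$ with probability at least $1-1/c$.

When both estimates hold, the Cauchy--Schwarz inequality shows that at least $b/(4cK')$ agents $a$ have $\pi_a>0$. Each of them is finished and holds the record of $u$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Fix $0<\epsilon\le1/3$. For all sufficiently large $n$ and $\log n\le s\le\sqrt n$, the randomized protocol $\notify$, which knows $n$, uses $2^{O(s)}$ states and satisfies the following on every input. An agent with a unique rank never outputs $1$. An agent with a duplicated rank switches permanently to output $1$ within $O(n^2/s)$ steps with probability at least $1-\epsilon$, and eventually with probability $1$.
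\end{theorem}

\begin{proof}
Lemma~\ref{lem:states} bounds the number of states. Every record in a table belongs to some agent, and nonces never change. Hence only agents with a duplicated rank raise their flag. Flags are never lowered, and two agents of equal rank eventually meet.

Let $v$ share its rank with $u$. Consider the ideal execution, and suppose that~\eqref{eq:good} and the event of Lemma~\ref{lem:copies} hold. Finished agents never change their tables. So from step $m_1$ on, at least $\gamma b-1\ge\gamma b/2$ agents other than $v$ hold the record of $u$. Agent $v$ meets one of them within $n^2/(\gamma b)$ expected steps, and hence within $cn^2/(\gamma b)$ steps with probability at least $1-1/c$. It then raises its flag. The total failure probability, in the real execution, is at most $20/c+o(1)\le\epsilon$. Finally, $b>s/2$.
\end{proof}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, there is a constant $C$ such that, for $C\log n\le s\le\sqrt n$, the best randomized protocol that knows $n$ and has $2^s$ states solves collision notification in $\Theta(n^2/s)$ steps.

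\section{Reporting the Duplicated Ranks}
\label{sec:report}

We finally drop the requirement that a collision be reported to the agents concerned. Let the output of an agent be a set of ranks, which it \emph{reports}. A report may be withdrawn later. A uniform protocol, possibly randomized, is \emph{sound} if every reported rank is duplicated, in every execution on every population size.

The detector of~\cite{AS} can be read as such a protocol, by letting an agent that sees two different nonces for one rank report that rank. On inputs where no rank occurs more than twice, the argument of~\cite[Lemmas~4 and~5]{AS} applies to each colliding pair. It shows that all duplicated ranks are reported within $O(n^{3/2}\log^{3/2}n)$ steps with high probability. The next theorem shows that this is optimal up to a polylogarithmic factor. The proof counts copies of ranks, as in~\cite{Rab16}. Soundness lets us define a copy without any assumption on how states are encoded.

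\begin{theorem}
\label{thm:report}
Consider a sound uniform protocol, a population size $n$, and a finite nonempty set $Q_n$ of states. Let $\sigma=\log(2n|Q_n|)$. There is an input in which $\lfloor n/2\rfloor$ ranks occur exactly twice and on which the following holds for all $m$. The expected number of distinct ranks reported in $C_0,\dots,C_m$, before any agent is outside $Q_n$, is at most
\[
9(m+n)\sigma/\sqrt n .
\]
In particular, suppose that $|Q_n|=n^{O(1)}$ and that, with probability at least $1/2$, the protocol stays within $Q_n$ and reports every duplicated rank by step $m$. Then $m=\Omega(n^{3/2}/\log n)$.
\end{theorem}

\begin{proof}
For a view $a$ and a rank $i$, consider all finite populations with positive integer ranks in which $a$ occurs in some execution. Let $\mult_i(a)$ be the least number of agents of rank $i$ in such a population, or $\infty$ if there is none. This quantity has three properties.
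\begin{enumerate}
\item[(i)] An initial view has $\mult_i\le1$.
\item[(ii)] If an interaction between views $a,a'$ can produce the view $a''$, then $\mult_i(a'')\le\mult_i(a)+\mult_i(a')$. To see this, run the two minimizing populations side by side and then let the two agents meet.
\item[(iii)] If $a$ reports $i$, then $\mult_i(a)\ge2$. Indeed, add idle agents of a rank in $\{1,2\}\setminus\{i\}$ to a minimizing population until its size is at least every rank. The input is then legal, and soundness applies.
\end{enumerate}

\emph{The input.}
Let $k=\lfloor n/2\rfloor$ and $S(a)=\{i\in[1,2k]:\mult_i(a)\ge1\}$. For each $j\in[1,k]$, choose one of the ranks $2j-1$ and $2j$ independently and uniformly, and give it to two agents. If $n$ is odd, the last agent gets rank $n$. A view $a$ can occur on this input only if all ranks of $S(a)$ are chosen, which has probability at most $2^{-|S(a)|}$. There are $n|Q_n|$ views in $Q_n\times[1,n]$. By the union bound, there is a choice for which every such view that can occur has $|S(a)|\le\sigma$. Fix this input.

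Let $N_i(t)$ be the number of agents in $C_t$ whose state is in $Q_n$ and whose view $a$ has $i\in S(a)$. Then
\begin{equation}
\label{eq:total}
\sum_iN_i(t)\le n\sigma\qquad\text{for all }t.
\end{equation}
Call $i$ \emph{heavy} if $N_i(t)\ge\sqrt n$ for some $t\le m$.

\emph{Heavy ranks.}
Condition on the execution up to the first such $t$. For $0\le j\le n/4$, a given agent has no interaction in the next $j$ steps with probability at least $1-2j/n\ge1/2$. Hence
\[
\E\sum_{t<m+n}N_i(t)\ge\Pr(i\text{ is heavy})\cdot n^{3/2}/8 .
\]
By~\eqref{eq:total}, the expected number of heavy ranks is at most $8(m+n)\sigma/\sqrt n$.

\emph{Other ranks.}
Suppose that $i$ is not heavy and is reported as in the statement. By (i) and (iii), there is a first step $t<m$ that produces a view with $\mult_i\ge2$. By (ii), both agents of $\Gamma_t$ are counted in $N_i(t)$. Given a configuration $C_t$ with $N_i(t)<\sqrt n$, such a pair is chosen with probability at most $N_i(t)^2/n^2\le N_i(t)/n^{3/2}$. Summing over $i$ and $t$ and using~\eqref{eq:total}, the expected number of these ranks is at most $m\sigma/\sqrt n$.

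This proves the first claim. Under the hypotheses of the second, the expectation is at least $k/2$ and $\sigma=O(\log n)$, which gives the bound on $m$.
\end{proof}

\end{document}
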